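\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\RE}{R_{\mathrm E}}
\newcommand{\Rlin}{R_{\mathrm{lin}}}
\newcommand{\Rone}{R_{\mathrm{one}}}
\newcommand{\Rrec}{R_{\mathrm{rec}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks[1]

\begin{document}

\title{Cache-Aided Linear Computation: The Asymptotic Tradeoff of Nonbinary Linear Codes and a One-File Gap in the Large-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided linear computation, each of $N$ sources holds one file over $\Fq$ and a cache the size of $M$ files, and a receiver downloads messages from which it recovers an arbitrary linear combination of the files. For fixed $0<M<1$, the known bounds on the optimal download rate differ by a factor of order $N$. We show that the piecewise-linear curve $\RE$ through the points $(1/t-1/N,\,t)$, $t=1,\ldots,N$, is achievable over every field, and we prove two converses. First, for every $q\geq3$ and every cache size, no linear code has rate below $(1-8N^{-1/5})\RE$. This statement is false for $q=2$, although $\RE$ is asymptotically optimal among binary linear codes for each fixed $M>0$. Second, every code, linear or not, has rate at least $(1-2/\log_2q)\RE-1$. If the total memory is placed at a single source, the term $-1$ disappears, and $\RE$ is then the exact tradeoff for every $N$ as $q\to\infty$. The first converse rests on a rank inequality for flags of subspaces, and the second on the finite field Kakeya theorem.
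\end{abstract}

\section{Introduction}

A receiver that wants a weighted sum of $N$ separately stored files may have to download $N$ files to obtain a result the size of one. Cai, Zhang, Guo, and Yeung~\cite{CZGY} asked how far this cost can be reduced if every source caches information before the weights are known. They proved a multi-request lower bound, introduced parity-aided placement (PAP) for binary files, and determined the binary tradeoff for $M\leq1/(2N-1)$ and $M\geq(N-1)/N$. They left the intermediate range open. For large $N$ this is almost the whole range, and the gap there is wide: for fixed $0<M<1$, the PAP rate grows linearly in $N$, while their lower bound never exceeds $1+1/M$.

In coded caching~\cite{MN} and its extension to linear requests~\cite{WSJTC}, the transmitter knows all the files, which is not the case here. Linear functions of distributed data have been studied when the stored contents are prescribed, for example by a Reed--Solomon code~\cite{SW}. Sun~\cite{Sun} found the large-field capacity for one generic request and generic linear observations by studying the space of linear relations among them. Our analysis of linear codes uses the same space, but it must cover every placement, including highly nongeneric ones.

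Our other tools come from exact-repair regenerating codes with $k=d$. The determinant codes of Elyasi and Mohajer~\cite{EM16,EM19}, which have a description in exterior algebra~\cite{DLW}, meet the rank bounds for linear codes~\cite{PK,Duursma}. Tian~\cite{Tian} recently proved their optimality among all codes. These converses assume that each node can be repaired by the other nodes. A computation code gives no such guarantee: a source may take part in answering any request that involves its file, and its cache is never requested.

We prove converses that do not need this assumption. Let $\RE=\RE(N,M)$ be the piecewise-linear function of $M$ through the points
\begin{equation}
(M,R)=\Bigl(\frac1t-\frac1N,\;t\Bigr),\qquad t=1,\ldots,N,
\label{eq:points}
\end{equation}
all of which lie on the curve $R=N/(1+NM)$. An adaptation of determinant codes achieves $\RE$ over every field. Our main results are the following lower bounds.

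For linear codes over any field with $q\geq3$, and for every cache size,
\begin{equation}
(1-8N^{-1/5})\,\RE\leq\Rlin(\Fq,N,M)\leq\RE .
\label{eq:main-linear}
\end{equation}
This determines the whole linear tradeoff up to a factor $1+o(1)$ as $N\to\infty$. The binary field is a true exception to~\eqref{eq:main-linear}. Nevertheless, $\Rlin(\mathbb F_2,N,M)/\RE\to1$ whenever $NM\to\infty$, which settles the intermediate range of~\cite{CZGY} for linear codes at fixed $M$ and large $N$.

For arbitrary, possibly nonlinear, codes and every $N$,
\begin{equation}
\Bigl(1-\frac{2}{\log_2q}\Bigr)\RE-1\leq R(\Fq,N,M)\leq\RE .
\label{eq:main-general}
\end{equation}
The gap is thus at most one file in the limit $q\to\infty$. If the memory is located at a single source or at the receiver, we obtain the exact tradeoff in this limit, for every number of sources and every cache size.

\section{Model of Cache-Aided Linear Computation}

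We use the model $(\Fq,N,M)$ of~\cite{CZGY}. Source $i\in[N]$ holds a file $F_i$. The files are independent and uniform on $\Fq^L$, and $\bF=(F_1,\ldots,F_N)$. Logarithms and entropies are to base $q$ unless a base is shown. A code consists of
\begin{itemize}
\item a cache $Z_i=\varphi_i(\bF)$ at each source, taking at most $q^{ML}$ values;
\item for each request $\ba\in\Fq^N$, a message $X_{i,\ba}=\phi_{i,\ba}(F_i,Z_i)$ from each source;
\item for each $\ba$, a decoder that recovers $\ba\bF=\sum_i\alpha_iF_i$ from these $N$ messages with zero error.
\end{itemize}
Its rate is $\max_{\ba}L^{-1}\sum_i\log|\im\phi_{i,\ba}|$, and $R(\Fq,N,M)$ is the infimum of the rate over all codes and all $L$. A code is \emph{linear} if all $\varphi_i$ and $\phi_{i,\ba}$ are $\Fq$-linear. The infimum over linear codes is $\Rlin(\Fq,N,M)$.

We also consider two other locations for the memory, with arbitrary codes allowed. Let $\Rone(\Fq,N,M)$ be the optimal rate when source $N$ has a cache of normalized size $NM$ and the other sources have none. Let $\Rrec(\Fq,n,r)$ be the optimal rate for $n$ sources without caches when the receiver has a cache of normalized size $r$.

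Throughout, $N\geq2$ and $0\leq M\leq(N-1)/N$. Larger caches need no separate treatment, since $\RE=1$ at the right endpoint and $R\geq1$ always. Choose $t\in[N-1]$ with $1/(t+1)\leq M+1/N\leq1/t$. Then
\begin{equation}
\RE=2t+1-t(t+1)\frac{NM+1}{N}\geq t.
\label{eq:RE}
\end{equation}
Since $\RE$ is a chord of $1/x$ at $x=M+1/N$, maximizing $x\RE$ over $x$ gives
\begin{equation}
1\leq\frac{NM+1}{N}\,\RE\leq1+\frac1{4t(t+1)}\leq\frac98 .
\label{eq:chord}
\end{equation}

\section{Lower Bounds on the Optimal\\ Communication Rate}

We begin with arbitrary codes.

\begin{theorem}\label{thm:general}
For every finite field, with $\varepsilon=\min\{1/\log_2q,\ \RE/N\}$,
\begin{align}
R(\Fq,N,M)&\geq(1-2\varepsilon)\RE-1,\label{eq:thm-R}\\
\Rrec(\Fq,N-1,NM)&\geq(1-2\varepsilon)\RE-1,\label{eq:thm-rec}\\
\Rone(\Fq,N,M)&\geq(1-2\varepsilon)\RE .\label{eq:thm-one}
\end{align}
\end{theorem}

\begin{proof}
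See Appendix~\ref{app:general}.
\end{proof}

The proof treats $\ba\bF$ as an additional storage node and considers a second request that differs from $\ba$ only in coordinate $j$. Given the caches and the answers of the sources other than $j$ to that request, $\ba\bF$ has the form $f(F_j)+\alpha_jF_j$, where $f$ does not depend on $\alpha_j$. By the Kakeya theorem, this value nearly determines $F_j$ for a typical $\alpha_j$ in a large field, whatever $f$ is. Hence $F_j$ is almost repaired without a message from source $j$.

The loss of one file in~\eqref{eq:thm-R} comes from revealing the caches to the receiver. For linear codes we can avoid this step, and we can also handle small fields.

\begin{theorem}\label{thm:linear}
For every finite field,
\begin{equation}
\Rlin(\Fq,N,M)\geq\RE-\frac{2(\RE+1)^2}{N}.
\label{eq:lin-all}
\end{equation}
If $q\geq3$, then also
\begin{multline}
\Rlin(\Fq,N,M)\geq\RE-\min\Bigl\{M,\frac{\RE}{N}\Bigr\}\\
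-\min\Bigl\{\frac{3N}{\sqrt{\RE}},\frac{N}{q-1}\Bigr\}.
\label{eq:lin-nonbinary}
\end{multline}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:linear}, which uses the rank inequality of Appendix~\ref{app:flags}.
\end{proof}

\section{Code Construction and Upper Bound on the Optimal Communication Rate}

The construction uses the repair identity of determinant codes~\cite{EM16,EM19} in the language of~\cite{DLW}. A determinant code forces certain parity checks of the stored data to vanish. Our files are unconstrained, so we cache the values of those checks.

\subsection{An Elementary Code with a Receiver Cache}

Let $n=N-1$ and $t\in[N]$. Write $\Lambda^k$ for the $k$th exterior power of $\Fq^n$, and let $e_1,\ldots,e_n$ be the standard basis of $\Fq^n$. For $\ba\in\Fq^n$, the contraction $\iota_{\ba}:\Lambda^k\to\Lambda^{k-1}$ vanishes on $\Lambda^0$ and satisfies
\begin{equation}
\iota_{\ba}(e_i\wedge x)=\alpha_ix-e_i\wedge\iota_{\ba}x .
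\label{eq:cartan}
\end{equation}
For $\ba\neq0$ its rank on $\Lambda^k$ is $\frac kn\binom nk$, as one sees in a basis in which $\ba$ is a coordinate functional.

Take $L=\binom n{t-1}$ and regard each file as an element of $\Lambda^{t-1}$.
\begin{itemize}
\item The receiver caches $Z=\sum_{i=1}^ne_i\wedge F_i\in\Lambda^t$, which has normalized size $\binom nt/L=N/t-1$.
\item Source $i$ sends $\iota_{\ba}F_i$. The total rate is $t-1$.
\item By~\eqref{eq:cartan}, the receiver obtains
\[
\sum\nolimits_{i=1}^n\alpha_iF_i=\iota_{\ba}Z+\sum\nolimits_{i=1}^ne_i\wedge\iota_{\ba}F_i .
\]
\end{itemize}

\subsection{Exterior-Placement Code}

Now store $Z$ at source $N$, and let that source send $\alpha_NF_N+\iota_{(\alpha_1,\ldots,\alpha_n)}Z$. This message has $L$ symbols, so every request in $\Fq^N$ is served at rate at most $t$.

To equalize the caches, split each file into $N$ equal segments and let source $h$ play the role of source $N$ on segment $h$. Every cache then has normalized size $1/t-1/N$, and the rate is unchanged. This gives the points~\eqref{eq:points}. Concatenating the codes for adjacent values of $t$ in rational proportions approaches every point between them. We have proved the following.

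\begin{theorem}\label{thm:achievable}
For every finite field, $R(\Fq,N,M)\leq\Rlin(\Fq,N,M)\leq\RE$. Moreover, $\Rone(\Fq,N,M)\leq\RE$ and $\Rrec(\Fq,N-1,NM)\leq\RE-1$.
\end{theorem}

Together with the lower bounds, this gives the following characterizations.

\begin{corollary}[Linear codes]\label{cor:linear}
The bounds~\eqref{eq:main-linear} hold for every $q\geq3$. For every $q\geq2$ and fixed $0<M<1$,
\[
\lim_{N\to\infty}\Rlin(\Fq,N,M)=2t+1-t(t+1)M,\quad t=\lfloor1/M\rfloor .
\]
\end{corollary}

\begin{proof}
If $\RE\leq N^{4/5}$, the loss in~\eqref{eq:lin-all} is at most $8\RE^2/N\leq8N^{-1/5}\RE$. Otherwise the loss in~\eqref{eq:lin-nonbinary} is at most $(N^{-1}+3N^{-1/5})\RE$. The limit follows from~\eqref{eq:RE} and~\eqref{eq:lin-all}, since $\RE$ is bounded for fixed $M>0$.
\end{proof}

\begin{corollary}[Arbitrary codes]\label{cor:general}
For every $N$ and $M$,
\[
\lim_{q\to\infty}\Rone(\Fq,N,M)=\RE(N,M).
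\]
For every $n$ and $0\leq r\leq n$, $\lim_{q\to\infty}\Rrec(\Fq,n,r)$ is the piecewise-linear function of $r$ through the points $\bigl(\frac{n-k}{k+1},k\bigr)$, $k=0,\ldots,n$. For fixed $r\geq0$,
\[
R(\Fq,N,r/N)/N\to1/(1+r)\quad\text{as }q,N\to\infty .
\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:general} and~\ref{thm:achievable}. For the last claim, use~\eqref{eq:chord} with $t\to\infty$.
\end{proof}

\section{Numerical Results and Discussion}

Table~\ref{tab:binary} compares our bounds with the PAP rate of~\cite{CZGY} for binary files and $N=1001$. The construction also helps for small $N$. At $N=5$ and $M=0.5$ its rate is $1.6$, against $1.774$ for PAP.

\begin{table}[!t]
\caption{Bounds for $q=2$ and $N=1001$, rounded to two decimals.}
\label{tab:binary}
\centering
\begin{tabular}{@{}ccccc@{}}
\toprule
&\multicolumn{2}{c}{Lower bounds}&\multicolumn{2}{c}{Achievable rates}\\
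$M$&All codes~\eqref{eq:thm-R}&Linear~\eqref{eq:lin-all}&$\RE$&PAP\\
\midrule
0.05&17.85&18.77&19.62&475.98\\
0.10&8.71&9.67&9.91&450.95\\
0.25&2.96&3.94&3.99&375.88\\
\bottomrule
\end{tabular}
\end{table}

The field matters when the total memory is bounded. At $M=1/(2N-1)$, the optimal binary rate is $N^2/(2N-1)\sim N/2$, and the linear PAP code attains it~\cite{CZGY}. At the same cache size, $\RE\sim2N/3$. Thus~\eqref{eq:main-linear} fails for $q=2$, whereas all other fields share one asymptotic linear tradeoff. For linear codes the passage from $\mathbb F_2$ to $\mathbb F_3$ already incurs the full asymptotic cost of a large field.

Several cases remain open. With equal caches we have not determined the exact rate for finite $N$. As $q\to\infty$, the remaining gap is at most one file for arbitrary codes and at most $\min\{M,\RE/N\}=O(N^{-1/2})$ for linear codes. We also do not know the limit of $R(\Fq,N,r/N)/N$ for a fixed field and general $r$, or the corresponding limit for binary linear codes.

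\section{Conclusion}

A single piecewise-linear curve, achieved by exterior placement, describes cache-aided linear computation in two limits. As the number of sources grows, it is optimal among linear codes over every nonbinary field, uniformly in the cache size, and over the binary field for each fixed cache size. As the field grows, it is within one file of the optimum over all codes, and it is exactly optimal when the memory is held by one source.

\appendices

\section{Proof of the Converse for Arbitrary Codes}\label{app:general}

We use the following Kakeya bound~\cite{DKSS}: a subset of $\Fq^d$ that contains a line in every direction has at least $(q/2)^d$ elements. The first lemma is an averaged variant of the entropy inequality of Green and Ruzsa~\cite[Theorem~1.3]{GR}, and we follow their use of types and translates.

\begin{lemma}\label{lem:kakeya}
For every map $f:\Fq^L\to\Fq^L$ and every random vector $U$ in $\Fq^L$,
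\[
\frac1q\sum\nolimits_{a\in\Fq}H\bigl(U\mid f(U)+aU\bigr)\leq\frac{L}{\log_2q}.
\]
\end{lemma}

\begin{proof}
By continuity, assume that $U$ has rational probabilities, and let $k\to\infty$ through multiples of their common denominator. Let $T\subseteq(\Fq^L)^k$ consist of the sequences whose empirical distribution is the law of $U$. Then $\log|T|=kH(U)-o(k)$. With $f$ applied entrywise, the set $B_a=\{f(u)+au:u\in T\}$ lies in one type class. Hence $\log|B_a|\leq kH_a$, where $H_a=H(f(U)+aU)$.

Put $d=qkL$ and view $T^q$ as a subset of $\Fq^d$, with its $q$ blocks indexed by $b\in\Fq$. A random choice and a union bound show that $\Fq^d$ is covered by translates $T^q+w_j$, $j\in[J]$, with $J\leq1+(d\ln q)\,q^d/|T|^q$. For $u\in T^q$, the line
\[
\bigl\{(f(u_b)+bu_b)_{b\in\Fq}+a(u+w_j):a\in\Fq\bigr\}
\]
lies in
\[
K=\bigcup\nolimits_{a,j}\Bigl(aw_j+\prod\nolimits_{b\in\Fq}B_{a+b}\Bigr).
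\]
Thus $K$ contains a line in every direction, and
\begin{align*}
d(1-\log2)&\leq\log|K|\\
&\leq d-qkH(U)+k\sum\nolimits_aH_a+o(k).
\end{align*}
Divide by $qk$ and use $H(U)-H_a=H(U\mid f(U)+aU)$ and $\log 2=1/\log_2q$.
\end{proof}

The second lemma is Tian's inequality~\cite[Eq.~(9)]{Tian} with a term for imperfect repair. We repeat his proof in order to track that term.

\begin{lemma}\label{lem:tian}
Let $W=(W_1,\ldots,W_k)$ be finite random variables. For $i<j$, let $S_{ij}$ be a function of $W_i$, and put $S_j=(S_{ij})_{i<j}$. Define
\begin{gather*}
A=\sum\nolimits_iH(W_i),\qquad B=\sum\nolimits_{i<j}H(S_{ij}),\\
h=H(W),\qquad\delta=\sum\nolimits_jH(W_j\mid S_j,W_{>j}).
\end{gather*}
Then, for every integer $t\geq0$,
\[
B+t\delta\geq\binom{t+1}2h-\binom t2A .
\]
\end{lemma}

\begin{proof}
For each $j$, the chain rule in decreasing order of $i$ gives
\begin{align*}
\sum\nolimits_{i<j}H(S_{ij}\mid W_{>i})&\leq H(S_j\mid W_{\geq j})\\
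&\leq\sum\nolimits_{i<j}H(S_{ij})-I(W_j;S_j\mid W_{>j}).
\end{align*}
Summing over $j$,
\begin{equation}
\sum\nolimits_{i<j}H(S_{ij}\mid W_{>i})\leq B-h+\delta .
\label{eq:ordered}
\end{equation}
Given $W$, draw $Y_1,\ldots,Y_k$ independently, with $Y_i$ drawn from the conditional law of $W_{>i}$ given $W_i$. Then $(W_i,Y_i)$ has the law of $(W_i,W_{>i})$. Let a subscript $Y$ indicate that every entropy is also conditioned on $Y=(Y_i)_i$. We have $\delta_Y\leq\delta$ and $A_Y\leq\sum_iH(W_i\mid W_{>i})=h$. By~\eqref{eq:ordered}, $B_Y\leq B-h+\delta$. Finally, $I(W;Y)\leq\sum_iI(W_i;Y_i)=A-h$, so $h_Y\geq2h-A$.

The claim is trivial for $t=0$. Suppose it holds for $t$ and all distributions of $W$. Applying it given $Y=y$ and averaging, we get
\[
B-h+(t+1)\delta\geq\binom{t+1}2(2h-A)-\binom t2h .
\]
Since $1+2\binom{t+1}2-\binom t2=\binom{t+2}2$, this is the claim for $t+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
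We first treat a more permissive model with $n$ sources. A single cache $Z$, a function of $\bF$ with $H(Z)\leq rL$, is known to the receiver and to all sources. Consider a code of rate $R$ in this model. Let $\beta_i$ be the average of $L^{-1}\log|\im\phi_{i,\ba}|$ over $\ba\in\Fq^n$, so that $\sum_i\beta_i\leq R$. Number the sources so that $\beta_1\leq\cdots\leq\beta_n$.

Fix $\ba,\ba'\in\Fq^n$. For $j\leq n$, let $\ba^{(j)}$ be $\ba$ with its $j$th coordinate replaced by $\alpha'_j$, and let $\ba^{(n+1)}=\ba$. Apply Lemma~\ref{lem:tian}, given $Z=z$, to
\[
W=(F_1,\ldots,F_n,\ba\bF),\qquad S_{ij}=X_{i,\ba^{(j)}},
\]
and average over $z$. Since $H(W\mid Z)\geq(n-r)L$ and $H(W_i\mid Z)\leq L$, we obtain
\begin{multline}
\sum\nolimits_{i<j\leq n+1}H(X_{i,\ba^{(j)}})+t\sum\nolimits_{j=1}^n\delta_j\\
\geq\Bigl[t(n+1)-\binom{t+1}2(r+1)\Bigr]L.
\label{eq:applied}
\end{multline}
Here $\delta_j=H(F_j\mid T_j,\ba\bF)$ with
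\[
T_j=\bigl(Z,\ F_{>j},\ (X_{i,\ba^{(j)}})_{i<j}\bigr).
\]
There is no term for $j=n+1$, because the request $\ba$ is decodable.

The variable $T_j$ determines every message for the request $\ba^{(j)}$ except that of source $j$. This gives two bounds on $\delta_j$.

\emph{First choice.} Let $\ba$ and $\ba'$ be independent and uniform. The pair $(T_j,F_j)$ determines $\ba^{(j)}\bF$, and hence also $\sum_{i\neq j}\alpha_iF_i$. Therefore
\[
\ba\bF=f_{T_j}(F_j)+\alpha_jF_j
\]
for some maps $f_\tau:\Fq^L\to\Fq^L$. These maps and the law of $(T_j,F_j)$ depend only on $\ba^{(j)}$, which is independent of $\alpha_j$. Lemma~\ref{lem:kakeya}, applied given $\ba^{(j)}$ and $T_j=\tau$, yields $\E\delta_j\leq L/\log_2q$.

\emph{Second choice.} Let $\ba$ be uniform and $\ba'=\ba+(1,\ldots,1)$. Then $F_j=\ba^{(j)}\bF-\ba\bF$, so $\delta_j\leq H(X_{j,\ba^{(j)}})$. Since $\ba^{(j)}$ is uniform, $\sum_j\E\delta_j\leq RL$.

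Under either choice, every $\ba^{(j)}$ is uniform. The first sum in~\eqref{eq:applied} therefore has mean at most
\[
L\sum\nolimits_i(n+1-i)\beta_i\leq(n+1)RL/2,
\]
by the ordering of the $\beta_i$. It follows that
\begin{multline}
R\geq2t-t(t+1)\frac{r+1}{n+1}\\
-2t\min\Bigl\{\frac1{\log_2q},\frac R{n+1}\Bigr\}.
\label{eq:shared}
\end{multline}

Take $t$ as in~\eqref{eq:RE}, $r=NM$, and $n\in\{N-1,N\}$. We may assume $R\leq\RE$. Then~\eqref{eq:shared} gives
\[
R\geq\RE-1-2t\varepsilon\geq(1-2\varepsilon)\RE-1 .
\]
The case $n=N$ with $Z=(Z_1,\ldots,Z_N)$ proves~\eqref{eq:thm-R}, and the case $n=N-1$ proves~\eqref{eq:thm-rec}.

For~\eqref{eq:thm-one}, take a code in which only source $N$ has a cache, and consider the requests with $\alpha_N=1$. The other messages do not depend on $F_N$, so the message of source $N$ takes at least $q^L$ values. Now set $F_N=0$ and give the cache to the receiver, which can then compute that message itself. This shows that $\Rone(\Fq,N,M)\geq1+\Rrec(\Fq,N-1,NM)$.
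\end{proof}

\section{A Two-Sided Inequality for Flags}\label{app:flags}

Let $\Omega$ be a vector space of dimension $d$. A \emph{flag} $g$ is a chain of subspaces $\Omega=g[0]\supseteq g[1]\supseteq\cdots$ that is eventually zero. Inclusions, sums, and linear images of flags are taken termwise. A subspace $X$ is identified with the flag that has $g[1]=X$ and $g[2]=0$. Define
\begin{gather*}
|g|=\sum_{s\geq1}\dim g[s],\qquad
\ip gh=\sum_{s,s'\geq1}\dim(g[s]\cap h[s']),\\
\|g\|^2=\ip gg,\qquad
(g*h)[s]=\sum_{a=0}^s\bigl(g[a]\cap h[s-a]\bigr).
\end{gather*}
These operations are standard in the geometry of filtrations~\cite{Cornut}. We derive the properties that we need.

Any two flags $g,h$ have a common basis. That is, there are a basis of $\Omega$ and \emph{level vectors} $x,y\in\mathbb Z_{\geq0}^d$ such that $g[s]$ is spanned by the basis vectors $k$ with $x_k\geq s$, and likewise for $h$ and $y$. In this basis $|g|=\sum_kx_k$, $\ip gh=\sum_kx_ky_k$, and $g*h$ has level vector $x+y$. The product $*$ is commutative and monotone in each argument, but it need not be associative.

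\smallskip\noindent\textbf{(P1)}
We have $|g*h|=|g|+|h|$ and $\|g*h\|^2=\|g\|^2+\|h\|^2+2\ip gh$. For every integer $t$,
\begin{equation}
\|g\|^2\geq(2t+3)|g|-(t+1)(t+2)d,
\label{eq:integer}
\end{equation}
because $(x_k-t-1)(x_k-t-2)\geq0$ for integers $x_k$.

\smallskip\noindent\textbf{(P2)}
A linear map $\kappa$ satisfies $\kappa(g*h)\subseteq\kappa g*\kappa h$, and so $|\kappa(g*h)|\leq|\kappa g|+|\kappa h|$. If $\kappa$ is the quotient by $X$, then $|\kappa g|=|g|-\ip Xg$. Hence $\ip X{g*h}\geq\ip Xg+\ip Xh$. By summation, the same holds with any flag in place of $X$.

\smallskip\noindent\textbf{(P3)}
If $X\subseteq X'$ and $g\subseteq h$, then
\[
\ip{X'}g-\ip Xg\leq\ip{X'}h-\ip Xh .
\]
Indeed, $(X'\cap g[s])/(X\cap g[s])$ embeds in $(X'\cap h[s])/(X\cap h[s])$.

\smallskip\noindent\textbf{(P4)}
For all subspaces $X,X'$, the dimension formula gives
\[
\ip{X+X'}g+\ip{X\cap X'}g\geq\ip Xg+\ip{X'}g .
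\]

\smallskip\noindent\textbf{(P5)}
Let $g^+=g*\Omega$, which raises every level by one. Then $g^+*h=(g*h)^+$ and $\ip X{g^+}=\ip Xg+\dim X$. Suppose $g$ is a product of subspaces in any bracketing, and $g^\circ$ is obtained by replacing one factor by $0$. By monotonicity, $g^\circ\subseteq g\subseteq(g^\circ)^+$.

\smallskip
The next lemma is the main step for linear codes. The subspaces $E_l$ will represent the parts of the sources that cannot be repaired. The lemma uses their independence to bound their total contribution, by processing the sources from both ends at once.

\begin{lemma}\label{lem:two-sided}
Let $V_1,\ldots,V_N$, $E_1,\ldots,E_N$, and $U$ be subspaces of $\Omega$. Assume that $U\subseteq E_l$ for all $l$ and that the sum of the spaces $E_l/U$ is direct. Put $f_0=b_{N+1}=0$ and
\begin{align*}
f_l&=f_{l-1}*V_l,& b_l&=V_l*b_{l+1},\\
c_l&=f_l*b_{l+1},& m_l&=f_{l-1}*b_{l+1},
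\end{align*}
with $c_0=b_1$. Let $\eta_l=\ip{V_l}{m_l}-\ip{E_l}{m_l}$, and let $\theta_l$ be the smaller of
\[
\dim\frac{V_l}{V_l\cap E_l}+\ip U{c_{l-1}}
\quad\text{and}\quad
\dim V_l+\ip U{m_l}.
\]
Then
\[
\frac{\|f_N\|^2+\|b_1\|^2}2+\ip U{b_1}
\leq\sum_{l=1}^N(\dim V_l+\theta_l+\eta_l).
\]
\end{lemma}

\begin{proof}
Let $Q_0=U$ and $Q_l=Q_{l-1}+E_l$, so that $Q_{l-1}\cap E_l=U$. We use the potential $\Pi_l=\ip{Q_l}{c_l}$.

Fix $l$ and write $V=V_l$, $E=E_l$, $f=f_{l-1}$, $b=b_{l+1}$, and $m=m_l$. The flags $c_{l-1}=f*(V*b)$ and $c_l=(f*V)*b$ differ only in their bracketing. Let $h=c_{l-1}+c_l$. By (P5), $m\subseteq h\subseteq m^+$.

Modulo $V$, both $c_{l-1}$ and $c_l$ map into the product of the images of $f$ and $b$, by (P2). So does $h$, and hence
\[
|h|-\ip Vh\leq|f|-\ip Vf+|b|-\ip Vb .
\]
Since $|c_l|=|f|+|b|+\dim V$, this reads
\begin{equation}
\ip Vf+\ip Vb+\dim V\leq\ip Vh-|h|+|c_l| .
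\label{eq:step1}
\end{equation}
Next, (P3), (P4), and (P3) with $X'=\Omega$ give, in turn,
\begin{align}
\Pi_{l-1}-\ip U{c_{l-1}}
&\leq\ip{Q_{l-1}}h-\ip Uh\nonumber\\
&\leq\ip{Q_l}h-\ip Eh\nonumber\\
&\leq\Pi_l+|h|-|c_l|-\ip Eh .
\label{eq:step2}
\end{align}
Put $\Delta(X)=\ip Xh-\ip Xm$. Adding~\eqref{eq:step1} and~\eqref{eq:step2} cancels $|h|-|c_l|$ and leaves
\begin{multline}
\ip Vf+\ip Vb+\dim V\leq\Pi_l-\Pi_{l-1}+\eta_l\\
+\bigl[\ip U{c_{l-1}}+\Delta(V)-\Delta(E)\bigr].
\label{eq:step3}
\end{multline}

By (P3), both $\Delta(X)$ and $\dim X-\Delta(X)=\ip X{m^+}-\ip Xh$ are nondecreasing in $X$. Therefore
\[
\Delta(V)-\Delta(E)\leq\Delta(V)-\Delta(V\cap E)\leq\dim\frac V{V\cap E}.
\]
We also have $\Delta(V)\leq\dim V$ and
\[
\Delta(E)\geq\Delta(U)\geq\ip U{c_{l-1}}-\ip Um .
\]
Thus the bracket in~\eqref{eq:step3} is at most $\theta_l$.

Now sum~\eqref{eq:step3} over $l$. By (P1), the left side sums to $(\|f_N\|^2+\|b_1\|^2)/2$. On the right, $\Pi_0=\ip U{b_1}$ and $\Pi_N\leq|c_N|=\sum_l\dim V_l$.
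\end{proof}

We also need the squared distance
\[
D(g,h)=\|g\|^2+\|h\|^2-2\ip gh=\sum\nolimits_k(x_k-y_k)^2 .
\]
Any four flags satisfy
\begin{multline}
D(g_1,g_3)+D(g_2,g_4)\leq D(g_1,g_2)+D(g_2,g_3)\\
+D(g_3,g_4)+D(g_4,g_1).
\label{eq:quad}
\end{multline}
Indeed, by (P1) the right side minus the left side equals
\[
\|g_1*g_3\|^2+\|g_2*g_4\|^2-2\sum\nolimits_{i\in\{1,3\},\,j\in\{2,4\}}\ip{g_i}{g_j},
\]
which by (P2) is at least $D(g_1*g_3,\,g_2*g_4)\geq0$. Taking $g_4=g_2$ gives
\begin{equation}
D(g_1,g_3)\leq2D(g_1,g_2)+2D(g_2,g_3).
\label{eq:triangle}
\end{equation}

\section{Proof of the Converse for Linear Codes}\label{app:linear}

Fix a linear code of rate $R$. We may assume $R\leq\RE$. Let $t$ be as in~\eqref{eq:RE}.

\subsection{The Relation Space}

Let $P_i=\im\varphi_i$, $\rho=\sum_i\dim P_i$, and
\[
\Omega=(P_1\oplus\cdots\oplus P_N)\oplus V_0,\qquad V_0=\Fq^L .
\]
We write elements of $\Omega$ as $(\sigma,y)$ with $y\in V_0$. We have $d=\dim\Omega=\rho+L\leq(NM+1)L$, so by~\eqref{eq:RE},
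\begin{equation}
(2t+1)NL-t(t+1)d\geq NL\RE .
\label{eq:target}
\end{equation}

The messages are linear in $\bF$ and determine $\ba\bF$, so the decoder can be taken to be linear. Hence there are linear maps $S_{i,\ba}:\Fq^L\oplus P_i\to\Fq^L$ with
\begin{equation}
\sum\nolimits_iS_{i,\ba}(F_i,Z_i)=\ba\bF,\quad
\sum\nolimits_i\rank S_{i,\ba}\leq RL .
\label{eq:decode}
\end{equation}
Write $(Z_1,\ldots,Z_N)=\sum_iA_iF_i$ with $A_i$ linear. For $a\in\Fq$, define $\lambda_{i,a}:\Fq^L\oplus P_i\to\Omega$ and $\kappa_{\ba}:\Omega\to\Fq^L$ by
\begin{align*}
\lambda_{i,a}(u,p)&=(A_iu-p,\ au),\\
\kappa_{\ba}(\sigma,y)&=y-\sum\nolimits_jS_{j,\ba}(0,\sigma_j).
\end{align*}
Applying~\eqref{eq:decode} with $F_i=u$ and all other files zero gives
\begin{equation}
\kappa_{\ba}\lambda_{i,a}(u,p)=S_{i,\ba}(u,p)+(a-\alpha_i)u .
\label{eq:key}
\end{equation}
Let $g$ be a product of subspaces $V_i\subseteq\im\lambda_{i,\alpha_i}$, one for each $i$ in a set $I$, in any bracketing. The map $\kappa_{\ba}$ is injective on $V_0$. By (P2) and~\eqref{eq:key},
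\begin{equation}
\ip{V_0}g\leq|\kappa_{\ba}g|\leq\sum\nolimits_{i\in I}\rank S_{i,\ba}\leq RL .
\label{eq:cost}
\end{equation}

\subsection{Proof of~\eqref{eq:lin-all}}

Let $\ba^{(l)}$ be $\ba$ with its $l$th coordinate decreased by one. For uniform $\ba$, each $\ba^{(l)}$ is uniform. We can therefore fix $\ba$ with $\sum_l\rank S_{l,\ba^{(l)}}\leq RL$. Apply Lemma~\ref{lem:two-sided} with $U=0$ and
\[
V_l=\lambda_{l,\alpha_l}(\ker S_{l,\ba^{(l)}}),\qquad
E_l=V_l\cap\ker\kappa_{\ba^{(l)}} .
\]
By~\eqref{eq:key}, $\kappa_{\ba^{(l)}}\lambda_{l,\alpha_l}(u,p)=u$ on $\ker S_{l,\ba^{(l)}}$. Hence $E_l\subseteq P_l$, so the sum of the $E_l$ is direct. The same identity shows that $\lambda_{l,\alpha_l}$ is injective on this kernel, so
\[
v:=\sum\nolimits_l\dim V_l\geq NL+d-(R+1)L .
\]
We have $\theta_l\leq\dim(V_l/E_l)\leq L$. Since $\ba^{(l)}$ agrees with $\ba$ outside coordinate $l$, \eqref{eq:cost} gives $\eta_l\leq|\kappa_{\ba^{(l)}}m_l|\leq RL$.

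Both $f_N$ and $b_1$ have size $|f_N|=|b_1|=v$. The lemma and~\eqref{eq:integer} thus yield
\[
(2t+3)v-(t+1)(t+2)d\leq v+NL+NRL .
\]
Substituting the bound on $v$, we obtain
\[
NRL\geq(2t+1)NL-t(t+1)d-2(t+1)(R+1)L .
\]
Now~\eqref{eq:lin-all} follows from~\eqref{eq:target}, since $t\leq\RE$ and $R\leq\RE$.

\subsection{Proof of~\eqref{eq:lin-nonbinary}}

Let $\ba$ have all coordinates nonzero. Apply Lemma~\ref{lem:two-sided} with
\[
U=V_0,\qquad V_l=\im\lambda_{l,\alpha_l},\qquad E_l=P_l\oplus V_0 .
\]
Here $P_l\subseteq V_l$ and $\dim V_l=L+\dim P_l$, so $\sum_l\dim V_l=NL+\rho$. For $g\in\{f_N,b_1\}$ we have $|g*V_0|=NL+d$. Applying~\eqref{eq:integer} to $g*V_0$ and using~\eqref{eq:target}, we get
\[
\|g\|^2+2\ip{V_0}g\geq NL(\RE+2)+\rho .
\]
Average this over the two choices of $g$ and compare with the lemma. The result is
\[
NL(\RE+1)\leq\ip{V_0}{f_N}+\sum\nolimits_l(\theta_l+\eta_l).
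\]
By~\eqref{eq:cost}, $\ip{V_0}{f_N}\leq RL$. By the same bound, the two expressions for $\theta_l$ give
\[
\sum\nolimits_l\theta_l\leq NL+\min\{NRL,\ \rho+(N-1)RL\}.
\]
Now let $\ba$ be uniform on $(\Fq\setminus\{0\})^N$. Then
\begin{equation}
R\geq\RE-\min\Bigl\{M,\frac RN\Bigr\}-\frac1{NL}\sum\nolimits_l\E\eta_l .
\label{eq:with-eta}
\end{equation}
It remains to prove that $\E\eta_l\leq NL/(q-1)$ and $\E\eta_l\leq3NL/\sqrt{\RE}$.

Fix $l$. For a subspace $G\subseteq\Omega$ and $a\neq0$, put
\[
e(G,a)=\dim(G\cap\im\lambda_{l,a})-\dim(G\cap E_l).
\]
Then $\eta_l=\sum_{s\geq1}e(m_l[s],\alpha_l)$.

\smallskip
\noindent\emph{First bound.}
Let $\Gamma$ be the space of triples $(u,p,y)\in\Fq^L\oplus P_l\oplus V_0$ with $(A_lu-p,y)\in G$. Regard $u$ and $y$ as linear maps from $\Gamma$ to $\Fq^L$. Then $G\cap\im\lambda_{l,a}\cong\ker(y-au)$ and $G\cap E_l\cong\ker u$. Hence
\[
e(G,a)=k-\rank(y-au),\qquad k=\rank u\leq L .
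\]
Choose a nonsingular $k\times k$ submatrix of $u$. The corresponding minor of $y-xu$ is a polynomial of degree $k$ in $x$, and it vanishes at $x=a$ to order at least $e(G,a)$. Thus $\sum_{a\neq0}e(G,a)\leq L$. The flag $m_l$ does not depend on $\alpha_l$, and $m_l[s]=0$ for $s\geq N$. Therefore $\E\eta_l\leq NL/(q-1)$.

\smallskip
\noindent\emph{Second bound.}
Since $q\geq3$, we can choose $\gamma\in\Fq\setminus\{0,1\}$. Let $T(\sigma,y)=(\sigma,\gamma y)$ and $G'=G\cap T^{-1}G$. If $(\sigma,y)\in G'$, then $(0,(\gamma-1)y)\in G$. The projection $(\sigma,y)\mapsto(0,y)$ therefore maps $G'\cap\im\lambda_{l,a}$ into $G\cap V_0$. Its kernel there lies in $G\cap P_l$, because $a\neq0$. It follows that $\dim(G'\cap\im\lambda_{l,a})\leq\dim(G\cap E_l)$, and so
\[
e(G,a)\leq\dim G-\dim(G\cap TG).
\]

Write $m(\ba)$ for $m_l$. Since $T\lambda_{i,a}=\lambda_{i,\gamma a}$, we have $Tm(\ba)=m(\gamma\ba)$. Let $x,x'$ be the level vectors of $m(\ba)$ and $m(\gamma\ba)$ in a common basis. They have the same sum, so
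\begin{align}
\eta_l&\leq\sum\nolimits_k\max\{x_k-x'_k,0\}
=\tfrac12\sum\nolimits_k|x_k-x'_k|\nonumber\\
&\leq\tfrac12\sqrt{d\,D\bigl(m(\ba),m(\gamma\ba)\bigr)} .
\label{eq:eta-D}
\end{align}

We show that the random flag $m(\ba)$ is concentrated, using Enflo's cube argument~\cite{Enflo}. Let $\tilde\ba$ be an independent copy of $\ba$. For $I\subseteq[N]$, let $\ba^I$ agree with $\tilde\ba$ on $I$ and with $\ba$ elsewhere, and put
\[
\Psi(I)=\E\,D\bigl(m(\ba),m(\ba^I)\bigr).
\]
For $i\notin I$, apply~\eqref{eq:quad} to the flags at $\ba$, $\ba^I$, $\ba^{I\cup\{i\}}$, and $\ba^{\{i\}}$. Taking expectations gives $\Psi(I\cup\{i\})\leq\Psi(I)+\Psi(\{i\})$.

We have $\Psi(\{l\})=0$. For $i\neq l$, let $m^\circ$ be $m(\ba)$ with the factor $V_i$ replaced by $0$. This flag does not depend on $\alpha_i$. By (P5), the levels of $m(\ba)$ and $m^\circ$ in a common basis differ by $0$ or $1$, so
\[
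D(m(\ba),m^\circ)=|m(\ba)|-|m^\circ|=\dim V_i\leq2L .
\]
By~\eqref{eq:triangle}, $\Psi(\{i\})\leq8L$, and hence $\Psi([N])\leq8NL$.

The pairs $(\ba,\tilde\ba)$ and $(\gamma\ba,\tilde\ba)$ have the same law. Another use of~\eqref{eq:triangle} gives
\[
\E\,D\bigl(m(\ba),m(\gamma\ba)\bigr)\leq4\Psi([N])\leq32NL .
\]
Finally, \eqref{eq:eta-D}, Jensen's inequality, and~\eqref{eq:chord} yield
\[
\E\eta_l\leq L\sqrt{8N(NM+1)}\leq\frac{3NL}{\sqrt{\RE}} .
\]
Substituting the two bounds into~\eqref{eq:with-eta} and using $R\leq\RE$ proves~\eqref{eq:lin-nonbinary}. This completes the proof of Theorem~\ref{thm:linear}.\hfill$\square$

\end{document}
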